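# Finite length of the iterates in convex constrained minimization: a derivative-free trust-region algorithm and the need for randomization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Derivative-free optimization; Convex constrained optimization; Trust region; Finite length; Randomized algorithms

**Abstract.** We consider the minimization of a smooth, possibly nonconvex function over a compact convex subset of $\mathbb R^n$ with nonempty interior. We ask whether a globally convergent method can guarantee iterates of finite length without a Łojasiewicz-type assumption. For $n\ge3$ no deterministic method can, however many function values and derivatives it uses. For each such method there is a $C^\infty$ problem with a unique stationary point on which the iterates have infinite $q$-variation for every $1\le q<n-1$. The exponent $n-1$ is attained, and deterministic finite length is possible exactly when $n\le2$. In contrast, we give a randomized derivative-free trust-region algorithm that, for every function with Lipschitz gradient, converges almost surely to a global minimizer with finite expected length. When a bound on the Lipschitz constant is known, the expected length is at most $27n$ times the diameter of the feasible set, and on balls the order $n$ is optimal. The algorithm has the cost of global optimization, which is exponential in $n$.

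## 1. Introduction

This work concerns the sequences of iterates that an algorithm can generate for the problem

$$\begin{aligned}&\text{minimize}&& f(x),\\ &\text{subject to}&& x\in\Omega,\end{aligned}\tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact convex set with nonempty interior and $f$ is smooth but not necessarily convex. A point $x\in\Omega$ is *stationary* if $P_\Omega(x-\nabla f(x))=x$, where $P_\Omega$ is the orthogonal projection onto $\Omega$.

Conejo, Karas, Pedroso, Ribeiro and Sachine [8] proved global convergence of a derivative-free trust-region algorithm for convex constraints, in the sense that all accumulation points of its iterates are stationary. Hough and Roberts [14] and Roberts [23] later obtained complexity bounds and models built from feasible points. For the unconstrained theory, see [9]. These results leave open whether the iterates settle down and how far they travel.

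A much stronger conclusion is that the iterates have *finite length*, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$. This is the central conclusion of the theory based on the Kurdyka–Łojasiewicz inequality, developed by Absil, Mahony and Andrews [1], Attouch, Bolte and Svaiter [2], Noll and Rondepierre [20] and many others. That theory applies, for instance, to an analytic objective on a semialgebraic set. Convexity also gives finite length of bounded gradient curves and proximal sequences [10]. Without such structure, gradient trajectories of a $C^\infty$ function may spiral forever [1], and several classical schemes misbehave even on convex functions [4]. Each of these counterexamples concerns a particular scheme, so one may hope that a better algorithm would make the additional assumptions unnecessary.

Here we decide when this is so. For $q\ge1$, define the $q$-variation of a sequence $(x^k)$ by

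$$V_q=\sup\Big\{\sum_{i=1}^{j}\|x^{k_i}-x^{k_{i-1}}\|^q\ \Big|\ j\ge1,\ k_0<k_1<\dots<k_j\Big\}.$$

Thus $V_1$ is the length, and finiteness of any $V_q$ implies convergence. Let $D$ be the diameter of $\Omega$. We prove the following results.

* For every $n$, a randomized derivative-free descent algorithm converges almost surely to a global minimizer of every function with Lipschitz gradient, with $\mathbb E V_1<\infty$. If a bound on the Lipschitz constant is known, then $\mathbb EV_1\le27nD$ (Theorem 3.4). On a ball, no globally convergent method improves the order $nD$ (Theorem 4.5).
* For $n\ge3$, every deterministic method that always has a stationary accumulation point has $V_q=\infty$ for all $1\le q<n-1$ on some $C^\infty$ problem with a unique stationary point (Theorem 4.4). The method may use derivatives of all orders and any number of evaluations.
* A deterministic derivative-free algorithm converges to a stationary point of every function with Lipschitz gradient, with $V_q<\infty$ for $q=\max\{1,n-1\}$ (Theorem 3.5).
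* If $n\ge4$ and $\Omega$ is accessible only through projections, deterministic finite length is impossible even for one fixed quadratic objective (Theorem 4.6).

Randomization is known to reduce the cost of finding approximate stationary points, polynomially in fixed dimension [21] and exponentially for nonsmooth functions [15]. In those problems a deterministic method succeeds if given more evaluations. For finite length, no number of evaluations is enough. We are not aware of an earlier result of this kind for stationary points of smooth functions.

The results describe what can be guaranteed, and our algorithms are not proposed as practical solvers. They sample the whole feasible set, use exact function values and solve their convex subproblems exactly. The length bounds refer to the iterates and not to the sample points.

Several ingredients come from earlier work. Search on a hierarchy of regions is standard in global optimization [18]. Moving as little as possible while the admissible set shrinks is a theme of online algorithms. The advantage of randomization there goes back to [5], recursive weighting on trees appears in [3,11], and nested convex sets are treated in [6]. We couple successive random choices by common exponential variables, as in [17]. The deterministic algorithm traps a stationary point by cutting boxes, an idea used in [7,13]. The lower bounds use a resisting oracle [19], which here hides the stationary points along a long folded arc.

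Section 2 describes the two algorithms and Section 3 analyses them. The lower bounds are proved in Section 4, and Section 5 contains the conclusions. The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $f^*=\min_\Omega f$.

## 2. The algorithms

Both algorithms solve trust-region subproblems on a fixed tree of regions. They differ in how the iterate is chosen.

Fix $x^0\in\Omega$ and set $\Delta_k=\frac43\,4^{-k}D$. Let $X_0=\{x^0\}$. For $k\ge1$, let $X_k$ be a maximal subset of $\Omega$ whose points are at mutual distances greater than $4^{-k}D$. Every point of $\Omega$ is within $4^{-k}D$ of $X_k$.

The elements of $X_k$ are the *nodes of level $k$*, and nodes of different levels are regarded as distinct. The *parent* of $v\in X_k$ is a fixed nearest point of $X_{k-1}$. The trust region of $v$ is $B_v=B(v,\Delta_k)$. Since $4^{-(k-1)}D+\Delta_k=\Delta_{k-1}$, this region is contained in the region of the parent. Comparing volumes, we see that each node has at most $N=9^n$ children and that $|X_k|\le(1+2\cdot4^k)^n$.

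Fix affinely independent points $a_0,\dots,a_n\in\Omega$. For $v\in X_k$ with $k\ge1$, let $Q_v$ be the affine function that interpolates $f$ at the feasible points $v+4^{-k}(a_i-v)$, $i=0,\dots,n$. The *trial point* $y_v$ is a solution, chosen deterministically, of

$$\begin{aligned}&\text{minimize}&&Q_v(y),\\ &\text{subject to}&&y\in\Omega,\quad\|y-v\|\le\Delta_k.\end{aligned}\tag{2}$$

We write $F_k=\min_{v\in X_k}f(y_v)$.

The accuracy of the models is estimated from the data. Given $\kappa_0>0$, let $\kappa_k$ be the smallest number of the form $2^j\kappa_0$, with $j\ge0$ an integer, such that

$$f(y_v)\le f(y_u)+\kappa_k\Delta_l^2\quad\text{whenever }v\in X_l,\ u\in X_{l'},\ 1\le l,l'\le k,\ y_u\in B_v.\tag{3}$$

At iteration $k$, a node $v$ of level $l\in\{1,\dots,k\}$ is *promising* if $f(y_v)\le F_l+\kappa_k\Delta_l^2$. Let $S_k$ be the set of promising nodes of level $k$ whose ancestors, other than the root, are all promising. Put $S_0=X_0$. Define weights on the nodes of level at most $k$ by

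$$\mu_k(v)=\begin{cases}1,&v\in S_k,\\ 0,&v\in X_k\setminus S_k,\\ \dfrac1N\displaystyle\sum_{u\text{ child of }v}\sqrt{\mu_k(u)},&v\text{ of level less than }k.\end{cases}\tag{4}$$

**Algorithm 1. Randomized algorithm**

> Data: $x^0\in\Omega$, $\kappa_0>0$, and independent exponential variables $E_u$ of mean 1, one for each node.
>
> For $k=1,2,\dots$
>
> 1. For each $v\in X_k$, construct $Q_v$, solve (2) and evaluate $f(y_v)$.
> 2. Compute $\kappa_k$, $S_k$ and $\mu_k$.
> 3. Starting at the root, move repeatedly to the child $u$ of positive weight that minimizes $E_u/\sqrt{\mu_k(u)}$, until a node of level $k$ is reached. Let $y^k$ be its trial point.
> 4. If $f(y^k)<f(x^{k-1})$, then $x^k=y^k$. Else $x^k=x^{k-1}$.

The variables $E_u$ are drawn once and reused. They do not affect the sets $S_k$ or the weights.

The second algorithm maintains a box $R$. Its *wall* $W$ is the section of $R$ by the hyperplane that bisects its first longest edge. Let $q=\max\{1,n-1\}$. We fix a surjection $h_W:[0,1]\to W$ such that

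$$\|h_W(s)-h_W(t)\|^q\le c_n(\operatorname{diam}R)^q\,|s-t|,\tag{5}$$

where $c_n$ depends only on $n$. For $n\le2$ an affine map suffices. For $n\ge3$ we rescale a Peano curve from $[0,1]$ onto $[0,1]^{n-1}$ that is Hölder continuous with exponent $1/(n-1)$ [16].

**Algorithm 2. Deterministic algorithm**

> Data: $x^0\in\Omega$, $\kappa_0>0$.
>
> For $k=1,2,\dots$
>
> 1. Compute the trial points of level $k$, their function values, and $\kappa_k$.
> 2. If $k=1$ or $\kappa_k\ne\kappa_{k-1}$, restart: let $R$ be the cube of side $4D$ centered at $x^0$, and set $w=x^0$ and $Z=W\cap\Omega$.
> 3. Replace $w$ by a point of least function value among $w$ and the trial points of level $k$ that lie in $R$.
> 4. Replace $Z$ by $Z\cap\bigcup\{B_v\mid v\in X_k,\ f(y_v)\le f(w)+\kappa_k\Delta_k^2\}$.
> 5. If $Z\neq\emptyset$, then $x^k=h_W(\min h_W^{-1}(Z))$. Else set $x^k=w$, cut $R$ along $W$, keep a closed half containing $w$, and set $Z=W\cap\Omega$ for the new wall.

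The set $Z$ is always compact, so the minimum in Step 5 exists.

## 3. Convergence

Throughout this section we make two assumptions.

**H1.** The set $\Omega$ is compact and convex and has nonempty interior.

**H2.** The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz on $\Omega$ for some $L>0$.

Let $A$ be the matrix with rows $(a_i-a_0)^T$, $i=1,\dots,n$, and put

$$\kappa^*=L\big(1+2\sqrt n\,D\|A^{-1}\|\big),\qquad J=\max\{0,\lceil\log_2(\kappa^*/\kappa_0)\rceil\}.$$

If an upper bound on $L$ is known, we may take $\kappa_0\ge\kappa^*$, and then $J=0$. The first lemma shows that the estimates $\kappa_k$ stabilize at a valid error constant.

**Lemma 3.1.** *Suppose that H1 and H2 hold. The nondecreasing sequence $(\kappa_k)$ changes value at most $J$ times. Its final value $\bar\kappa\le2^J\kappa_0$ satisfies*

$$f(y_v)\le f(y)+\bar\kappa\Delta_k^2\quad\text{for all }k\ge1,\ v\in X_k,\ y\in\Omega\cap B_v.\tag{6}$$

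**Proof.** Let $v\in X_k$, $\tau=4^{-k}$ and $g=\nabla Q_v$. At each interpolation point, the remainder of the first-order expansion of $f$ about $v$ has absolute value at most $L\tau^2D^2/2$. Subtracting the interpolation conditions gives

$$|\tau(a_i-a_0)^T(g-\nabla f(v))|\le L\tau^2D^2.$$

Since $\tau D\le\Delta_k$, it follows that $\|g-\nabla f(v)\|\le\sqrt n\,LD\|A^{-1}\|\Delta_k$. Hence

$$|f(y)-f(v)-g^T(y-v)|\le\tfrac12\kappa^*\Delta_k^2\quad\text{for }y\in\Omega\cap B_v.$$

As $y_v$ solves (2), inequality (6) holds with $\kappa^*$ in place of $\bar\kappa$. Thus $\kappa_k\le2^J\kappa_0$ for all $k$, which proves the first assertion.

By (3), inequality (6) holds whenever $y$ is a trial point in $B_v$. Every point of $\Omega$ is within $2\Delta_l$ of a trial point of level $l$, for each $l\ge1$. By continuity, (6) holds on $\Omega\cap\operatorname{int}B_v$. The closure of this set is $\Omega\cap B_v$, because $\Omega$ is convex and contains $v$. □

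The next lemma shows that Algorithm 1 is well defined and that every node it can select is nearly optimal.

**Lemma 3.2.** *Suppose that H1 and H2 hold. For every $k\ge1$, the set $S_k$ is nonempty and $f(y_v)\le f^*+2\bar\kappa\Delta_k^2$ for all $v\in S_k$. The weight $M_k$ of the root satisfies $N^{-2}\le M_k\le1$ for all $k\ge0$.*

**Proof.** Let $\hat y$ have the least function value among the trial points of levels $1,\dots,k$. It lies in the region of some node of level $k$, and therefore in the regions of all ancestors of that node. If $v$ is any of these nodes and has level $l\ge1$, then (3) gives

$$f(y_v)\le f(\hat y)+\kappa_k\Delta_l^2\le F_l+\kappa_k\Delta_l^2.$$

So $S_k\ne\emptyset$. Applying (6) to a region that contains a global minimizer, we get $F_k\le f^*+\bar\kappa\Delta_k^2$. The bound on $f(y_v)$ follows from the definition of $S_k$.

Finally, $N^{-1}\sqrt{N^{-2}}=N^{-2}$. Induction from level $k$ to the root shows that every node of $S_k$ and every ancestor of such a node has weight in $[N^{-2},1]$. □

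The main estimate charges the movement at all scales to the decrease of the single number $M_k$. We put $y^0=x^0$.

**Lemma 3.3.** *Suppose that H1 and H2 hold. If $k\ge1$ and $\kappa_k=\kappa_{k-1}$, then Algorithm 1 satisfies*

$$\mathbb E\|y^k-y^{k-1}\|\le2\Delta_{k-1}+4\Delta_0\ln\frac{M_{k-1}}{M_k}.$$

**Proof.** Since $\kappa_k=\kappa_{k-1}$, the parent of each node of $S_k$ belongs to $S_{k-1}$. Hence $\mu_k\le\mu_{k-1}$ on level $k-1$, and by (4) on all earlier levels. For nodes of level at most $k-1$ with $\mu_{k-1}(v)>0$, define

$$\delta(v)=1-\frac{\mu_k(v)}{\mu_{k-1}(v)}\in[0,1].$$

All sums below run over such nodes. Let $p(v)$ be the probability that the path chosen at iteration $k-1$ passes through $v$.

Fix $v$ of level at most $k-2$. For its children put $\alpha_u=\sqrt{\mu_{k-1}(u)}$ and $\beta_u=\sqrt{\mu_k(u)}\le\alpha_u$, and let $\alpha=\sum_u\alpha_u$. The variable $E_u/\alpha_u$ is exponential with rate $\alpha_u$, so $p(u)=p(v)\alpha_u/\alpha$. By (4),

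$$\delta(v)=1-\sum_u\frac{\beta_u}{\alpha}=\sum_u\frac{\alpha_u}{\alpha}\Big(1-\sqrt{1-\delta(u)}\Big)\ge\frac12\sum_u\frac{\alpha_u}{\alpha}\,\delta(u).$$

Multiplying by $p(v)$, summing over a level and using induction, we obtain

$$\sum_{v\in X_l}p(v)\delta(v)\le2^l\Big(1-\frac{M_k}{M_{k-1}}\Big)\le2^l\ln\frac{M_{k-1}}{M_k},\qquad 0\le l\le k-1.\tag{7}$$

We next compare the choices made at $v$ with the old and the new weights. For a child $u$ with $\beta_u>0$, consider the event that $E_u/\beta_u<E_e/\alpha_e$ for all other children $e$. On this event $u$ is chosen with both sets of weights. Its probability is

$$\frac{\beta_u}{\beta_u+\sum_{e\ne u}\alpha_e}\ge\frac{\beta_u}{\alpha}.$$

These events are disjoint, so the two choices agree with probability at least $1-\delta(v)$. The choices at $v$ depend only on the variables of its children, and are independent of the event that the old path reaches $v$. Consequently, $v$ is the last common node of the two paths with probability at most $p(v)\delta(v)$.

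If the last common node has level $l$, then both $y^{k-1}$ and $y^k$ lie in its region, and $\|y^k-y^{k-1}\|\le2\Delta_l$. Treating $l=k-1$ separately and using (7), we conclude that

$$\mathbb E\|y^k-y^{k-1}\|\le2\Delta_{k-1}+\sum_{l\ge0}2\Delta_0\,4^{-l}\,2^l\ln\frac{M_{k-1}}{M_k},$$

which is the required bound. □

We can now prove that randomization gives finite length in every dimension.

**Theorem 3.4.** *Suppose that H1 and H2 hold, and let $(x^k)$ be generated by Algorithm 1. Then*

(i) *$(f(x^k))$ is nonincreasing and $f(x^k)-f^*\le2\bar\kappa\Delta_k^2$ for $k\ge1$;*

(ii) *$\displaystyle\mathbb E\sum_{k\ge1}\|x^k-x^{k-1}\|\le27(1+J)\,nD$;*

(iii) *almost surely, $(x^k)$ has finite length and converges to a global minimizer of (1).*

**Proof.** Part (i) follows from Step 4 and Lemma 3.2.

After removal of consecutive repetitions, $(x^k)$ is a subsequence of $(y^k)$. By the triangle inequality it suffices to bound the length of $(y^k)$. There are at most $J$ indices with $\kappa_k\ne\kappa_{k-1}$, and each contributes at most $D$. The other indices form at most $J+1$ blocks of consecutive integers. On each block the logarithms in Lemma 3.3 telescope, and by Lemma 3.2 their sum is at most $\ln N^2=2n\ln9$. The expected length is therefore at most

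$$JD+\tfrac83\Delta_0+8(1+J)\Delta_0\,n\ln9\le(1+J)\Big(\tfrac{32}{9}+\tfrac{32}{3}\ln9\Big)nD\le27(1+J)nD.$$

This proves (ii). Part (iii) follows from (i) and (ii). □

Iteration $k$ uses at most $(n+2)|X_k|$ evaluations, all at feasible points. Hence an optimality gap $\eta$ is reached after $O(\eta^{-n/2})$ evaluations, with a constant depending on $n$, $\Omega$, $L$ and the data. This is the optimal worst-case order for global minimization of functions with Lipschitz gradient [19], so finite length is obtained without increasing that order.

For the deterministic algorithm we obtain a weaker form of regularity. Section 4 shows that its exponent cannot be improved.

**Theorem 3.5.** *Suppose that H1 and H2 hold, and let $q=\max\{1,n-1\}$. The sequence generated by Algorithm 2 converges to a stationary point and has $V_q<\infty$. If $\kappa_0\ge\kappa^*$, then $V_q\le CD^q$, where $C$ depends only on $n$.*

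**Proof.** By Lemma 3.1 there is a last restart, and we consider the iterations from that one on. The values $f(w)$ are then nonincreasing.

A point $z$ removed from $Z$ at iteration $k$ lies in some region $B_v$ of level $k$, and $v$ fails the test in Step 4. By (6), $f(z)\ge f(y_v)-\bar\kappa\Delta_k^2>f(w)$. The boundary of the initial cube misses $\Omega$. Hence, at all times,

$$w\in R\cap\Omega\quad\text{and}\quad f(w)<f(z)\ \text{ for all }z\in\partial R\cap\Omega.$$

Every minimizer of $f$ on $R\cap\Omega$ is therefore interior to $R$. It is a local minimizer of (1), and so it is stationary.

Let $R_1\supset R_2\supset\cdots$ be the successive boxes and $d_i$ their diameters. Then $d_1=4\sqrt nD$ and $d_{i+n}\le d_i/2$. From the moment $R_i$ becomes the current box, all iterates lie in $R_i$. While it is current, $Z$ decreases, so the iterates on its wall have nondecreasing parameters along $h_W$.

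Take any subsequence of these iterates. By (5), the consecutive pairs consisting of two wall iterates of $R_i$ contribute at most $c_nd_i^q$ in total to the sum defining $V_q$. At most two other consecutive pairs begin with an iterate produced while $R_i$ is current, and each contributes at most $d_i^q$. The sum is thus at most $(c_n+2)\sum_id_i^q$, which is bounded by $D^q$ times a constant depending only on $n$. The finitely many earlier iterates add at most $D^q$ each. If $\kappa_0\ge\kappa^*$, the only earlier iterate is $x^0$. This proves the assertions about $V_q$, and in particular $(x^k)$ converges to some $x^*$.

If there are infinitely many boxes, they shrink to $x^*$. Each contains a stationary point, and the set of stationary points is closed, so $x^*$ is stationary.

Otherwise, let $R$ be the last box. A minimizer of $f$ on $R\cap\Omega$ is interior to $R$ and is approached by trial points, so $f(w)\to\min_{R\cap\Omega}f$. By Step 4, for large $k$ the iterate $x^k$ is within $2\Delta_k$ of a trial point of value at most $f(w)+\bar\kappa\Delta_k^2$. Hence $x^*$ minimizes $f$ on $R\cap\Omega$, and is stationary. □

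## 4. Lower bounds

Let $n\ge3$, let $\Omega$ satisfy H1 and fix $L>0$. Denote by $\mathcal F$ the class of functions $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f\|\le L$ everywhere.

A *method* chooses evaluation points $z^1,z^2,\ldots\in\mathbb R^n$. At each of them it receives as a reply the value of $f$ and all its derivatives. The iterate $x^t\in\Omega$ and the point $z^{t+1}$ are measurable functions of the first $t$ replies and of a random seed. The method is *deterministic* if there is no seed. It may know $\Omega$ and $L$. Repeating an iterate does not change $V_q$, so this definition allows any number of evaluations per iteration.

We call a method *globally convergent* if, for every $f\in\mathcal F$, its iterates almost surely have at least one stationary accumulation point. This includes Algorithms 1 and 2, and the algorithm of [8] with any rules for models and steps that satisfy the hypotheses of that paper.

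A *cell* is the image of the closed unit ball of $\mathbb R^n$ under a $C^\infty$ embedding into $\mathbb R^n$. An *arc* is a $C^\infty$ embedding of a nondegenerate compact interval into $\mathbb R^n$, and we use the same word for its image. We need three standard facts of differential topology [12, Chapters 2, 4 and 8].

**T1.** For $n\ge3$, every continuous path in $\mathbb R^n$ is a uniform limit of arcs.

**T2.** Every neighborhood of an arc contains a cell that has the arc in its interior. (Take a thin ellipsoid in tubular coordinates.)

**T3.** Given two cells in an open ball, there is a diffeomorphism of the ball that maps the first onto the second and is the identity outside a compact subset. This is the disc theorem [22].

After a translation, $C_0=B(0,\varrho)$ lies in the interior of $\Omega$ for some $\varrho>0$. A *nest* is a sequence of cells $C_0,C_1,\dots$ with $C_{i+1}\subset\operatorname{int}C_i$. The first lemma turns a nest into an objective function.

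**Lemma 4.1.** *One can assign to each infinite nest a function $f\in\mathcal F$, with $|f|\le L$, such that*

(i) *$\nabla f$ vanishes exactly on $K=\bigcap_iC_i$, and the points of $K$ are global minimizers;*

(ii) *outside $C_0$, $\nabla f(x)$ is a positive multiple of $x$;*

(iii) *outside $C_i$, $f$ depends only on $C_0,\dots,C_{i+1}$.*

*In particular, the set of stationary points of (1) is $K$.*

**Proof.** Let $\varrho_i=2^{-i}\varrho$. We construct diffeomorphisms $\psi_i$ of $\mathbb R^n$, depending only on $C_0,\dots,C_i$, such that

$$\psi_i(C_j)=B(0,\varrho_j)\ \text{ for }j\le i,\qquad\psi_{i+1}=\psi_i\ \text{ outside }\operatorname{int}C_i.$$

Let $\psi_0$ be the identity. Given $\psi_i$, apply T3 in the open ball of radius $\varrho_i$ to the cells $\psi_i(C_{i+1})$ and $B(0,\varrho_{i+1})$. Extend the resulting map by the identity, and compose it with $\psi_i$ to obtain $\psi_{i+1}$.

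Let $\chi_1(r)=e^{-1/(r-1)}$ for $r>1$ and $\chi_1(r)=0$ otherwise. For $i\ge2$, let $\chi_i$ be a fixed smooth function that equals $-1$ on $(-\infty,1]$, vanishes on $[4,\infty)$ and has positive derivative on $(1,4)$. Define

$$f=\sum_{i\ge1}b_if_i,\qquad f_i(x)=\chi_i\big(\|\psi_i(x)\|/\varrho_i\big).\tag{8}$$

Each $f_i$ is smooth and has bounded derivatives. Choose $b_i>0$, depending only on $C_0,\dots,C_i$, so that the derivatives of $b_if_i$ of orders $0,\dots,i+1$ have norm at most $2^{-i}L$. Then $f\in\mathcal F$ and $|f|\le L$. For $j\ge2$, the function $f_j$ vanishes outside $C_{j-2}$, which gives (iii).

Every $f_i$ attains its minimum at each point of $K$, so these points are global minimizers. Outside $C_i$, the properties of the diffeomorphisms give $f(x)=\varphi(\|\psi_i(x)\|)$, where

$$\varphi(r)=\sum_{j\ge1}b_j\chi_j(r/\varrho_j).$$

The intervals $(\varrho_1,\infty)$ and $(\varrho_j,4\varrho_j)$, $j\ge2$, cover $(0,\infty)$, so $\varphi'>0$ there. Since $\psi_i$ is a diffeomorphism, $\nabla f\ne0$ outside $C_i$. This proves (i), and the case $i=0$ gives (ii). By (ii), at every $x\in\partial\Omega$ the vector $-x$ is a feasible descent direction, which proves the last assertion. □

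We construct nests while following the run of a method. A *position* consists of a finite nest, an integer $t\ge0$ and an event $\mathcal E$ of the seed space, with two properties:

* $\mathbb P(\mathcal E)\ge1-\frac1{12}(1-2^{-t})$;
* for each seed in $\mathcal E$, the first $t$ replies are the same for all infinite nests extending the finite one.

On $\mathcal E$, the points $x^0,\dots,x^t$ and $z^{t+1}$ do not depend on the extension either. For a deterministic method, $\mathcal E$ is necessarily the sure event. The initial position consists of $C_0$, $t=0$ and the sure event. Appending cells to the nest preserves both properties.

Let $\Gamma:I\to\mathbb R^n$ be a continuous path and $\sigma>0$. We say that a position *$\sigma$-follows* $\Gamma$ if the interior of its last cell contains an arc $\gamma:I\to\mathbb R^n$ with $\max_I\|\gamma-\Gamma\|<\sigma$. It then also $\sigma$-follows the restriction of $\Gamma$ to any nondegenerate compact subinterval.

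The next lemma forces an iterate to approach the path while keeping the whole path available for later use.

**Lemma 4.2.** *Consider a globally convergent method and a position with counter $t$ that $\sigma$-follows $\Gamma$. Let $U=\{x\mid\operatorname{dist}(x,\Gamma(I))<\sigma\}$. The nest can be extended to give a position, with counter $t'>t$ and event $\mathcal E'$, that still $\sigma$-follows $\Gamma$ and satisfies*

$$\mathbb P\big(\mathcal E'\cap\{x^s\in U\text{ for some }t<s\le t'\}\big)>5/6.$$

**Proof.** By T2, append a cell contained in $U$ that has $\gamma$ in its interior. Then repeat the following step, in which $j$ is the current counter and $\mathcal E$ the current event.

The arc has Lebesgue measure zero. By Fubini's theorem, for almost every $\zeta\in\mathbb R^n$ the event $\mathcal E\cap\{z^{j+1}\in\gamma(I)+\zeta\}$ has probability zero. Translate $\gamma$ by such a vector, small enough that it stays in the interior of the last cell and still satisfies $\max_I\|\gamma-\Gamma\|<\sigma$. A sufficiently small neighborhood $V$ of the translated arc satisfies

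$$\mathbb P\big(\mathcal E\cap\{z^{j+1}\in V\}\big)\le\tfrac1{12}\,2^{-j-1}.$$

Append two cells $C\supset C'$, both contained in $V$ and both with the arc in their interior. By Lemma 4.1(iii), the reply at any point outside $C$ is now determined. We thus have a position with counter $j+1$ and event $\mathcal E\cap\{z^{j+1}\notin C\}$, which $\sigma$-follows $\Gamma$.

Repeating this step forever would produce an infinite nest whose function has all its stationary points in the open set $U$. On that function, almost surely $x^s\in U$ for some $s>t$. The intersection of the successive events has probability at least $11/12$. Therefore the required inequality holds after finitely many steps, and we stop there. □

We call an application of Lemma 4.2 a *round*. The *output* of the round is the first iterate $x^s\in U$ with $t<s\le t'$. It is defined on an event of probability greater than $5/6$, and on that event it is unaffected by later extensions of the nest.

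The paths used against deterministic methods lie in a grid, which stays largely connected after many deletions.

**Lemma 4.3.** *If at most $m^{n-1}/(3n)$ vertices are deleted from the grid graph on $\{1,\dots,m\}^n$, the remaining graph has a connected component with more than $m^n/2$ vertices.*

**Proof.** Join each ordered pair of vertices by the path that corrects the coordinates one at a time, in increasing order. Requiring a given vertex to lie on the $i$th leg of the path fixes $n-1$ of the $2n$ coordinates of the pair. So each vertex lies on at most $nm^{n+1}$ of the $m^{2n}$ paths, and at least two thirds of the paths survive the deletions. Some vertex is therefore still joined to at least $2m^n/3$ vertices. □

We can now prove the main negative result.

**Theorem 4.4.** *Suppose that $n\ge3$ and H1 holds. For every countable family of deterministic globally convergent methods there is $f\in\mathcal F$ such that (1) has a unique stationary point, which is its global minimizer, and the iterates of every method in the family satisfy*

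$$V_q=\infty\quad\text{for all }1\le q<n-1.$$

*In particular, they have infinite length.*

**Proof.** We construct one nest in phases $j=1,2,\dots$, assigning infinitely many phases to each method. Each method has its own counter. Cells appended for one method preserve the positions of the others.

At the start of phase $j$, append a ball of diameter less than $1/j$, and choose a closed cube of side $\ell$ in its interior. For an integer $m$, put $r=\ell/m$ and $T=\lfloor m^{n-1}/(3n)\rfloor$. Take $m$ so large that

$$T\,(r/4)^{\,n-1-1/j}\ge j.\tag{9}$$

This is possible because the left-hand side grows like $m^{1/j}$. Place in the cube a grid with $m^n$ vertices and spacing $r$, whose edges are straight segments.

For a list $\omega=(v_1,\dots,v_i)$ of vertices, with $0\le i\le T$, let $G_\omega$ be the component given by Lemma 4.3 after these vertices and their incident edges are deleted. Each such component contains more than half of the vertices, so $G_{(\omega,v)}\subset G_\omega$.

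Define a path $\Gamma_\omega$ in $G_\omega$ by backward induction on the length of the list. If $i=T$, take a constant path at a vertex of $G_\omega$. If $i<T$, traverse the paths $\Gamma_{(\omega,v)}$ for all vertices $v$ of the grid, one after another, joining them inside the connected graph $G_\omega$. Thus every $\Gamma_{(\omega,v)}$ is, up to parametrization, a restriction of $\Gamma_\omega$.

Let $\sigma=r/4$. By T1, the current position $\sigma$-follows $\Gamma_\emptyset$. We perform rounds $i=0,\dots,T$. Round $i$ uses the path $\Gamma_{(v_1,\dots,v_i)}$ and has an output $\xi_i$ within $r/4$ of it. If $i<T$, choose a vertex $v_{i+1}$ with $\|\xi_i-v_{i+1}\|_\infty\le r/2$, and restrict the path accordingly.

Every point of $G_{(v_1,\dots,v_{i+1})}$ is at distance at least $r$ from $v_{i+1}$ in the maximum norm. Hence

$$\|\xi_{i+1}-\xi_i\|\ge r-\frac r2-\frac r4=\frac r4.$$

The points $\xi_0,\dots,\xi_T$ are iterates with increasing indices. Since $r/4<1$, inequality (9) gives $V_q\ge j$ for $1\le q\le n-1-1/j$, for the method of this phase and for every extension of the nest.

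The phases together define an infinite nest whose cells shrink to a point. The function given by Lemma 4.1 has the required properties. □

The same rounds show that the dependence on $n$ in Theorem 3.4 is unavoidable.

**Theorem 4.5.** *Suppose that $n\ge200$, that H1 holds, and that the interior of $\Omega$ contains a closed ball of radius $\varrho$. For every globally convergent method, randomized or not, there is $f\in\mathcal F$ such that*

$$\mathbb EV_1\ge\frac{\varrho}{64}\Big\lfloor\frac n{200}\Big\rfloor.$$

**Proof.** Let $m=\lfloor n/200\rfloor$. There are unit vectors $p_1,\dots,p_{2^m}$ with $|p_i^Tp_j|\le1/8$ for $i\ne j$. Indeed, for independent uniform vectors in $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality bounds the probability of failure by $4^me^{-n/128}<1$.

Let $\Gamma$ be the polygonal path through the points $\varrho p_i/2$ in order, pausing at each of them. A block of consecutive indices determines a subpath. For disjoint blocks, the difference between a point of one subpath and a point of the other has the form $\frac\varrho2\sum_i\lambda_ip_i$, with at most four nonzero coefficients and $\|\lambda\|_1=2$. Then $\|\lambda\|^2\ge1$, and

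$$\Big\|\sum_i\lambda_ip_i\Big\|^2\ge\|\lambda\|^2-\tfrac18\big(4-\|\lambda\|^2\big)\ge\tfrac58.$$

The two subpaths are therefore at distance at least $\varrho/4$.

Put $\sigma=\varrho/16$. By T1, the initial position $\sigma$-follows $\Gamma$. We perform rounds $i=0,\dots,m$, with a block of $2^{m-i}$ indices in round $i$. For $i<m$, the output $\xi_i$ is at distance at least $\varrho/8$ from the subpath of at least one half of the block. So there is a fixed half for which $\xi_i$ is defined and has this property with probability greater than $5/12$. Use that half in round $i+1$.

With probability at least $5/12-1/6=1/4$, both $\xi_i$ and $\xi_{i+1}$ are defined and $\|\xi_{i+1}-\xi_i\|\ge\varrho/16$. Complete the nest arbitrarily. These displacements occur on nonoverlapping parts of the sequence, so the expected length is at least $m\varrho/64$. □

Finally, the difficulty can be moved from the objective to the constraints. Consider methods that know the objective completely and learn the feasible set only through its projection, so that the reply at $z$ is $P_\Omega(z)$. Their iterates need not be feasible.

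**Theorem 4.6.** *Let $n\ge4$, and let the objective be $\Phi(x,s)=s-\|x\|^2$ on $\mathbb R^{n-1}\times\mathbb R$. Suppose that a deterministic method based on projections has a stationary accumulation point for every $\Omega$ satisfying H1. Then there is such a set, with a unique stationary point, on which its iterates have infinite length.*

**Proof.** We use nests in $\mathbb R^{n-1}$, with $\varrho=L=1$. Lemma 4.1 remains valid if the coefficients $b_i>0$ are decreased when the corresponding cells are appended. For the function (8), or any of its partial sums, define

$$\Omega_f=\{(x,s)\mid\|x\|^2+f(x)\le s\le4\}.$$

This set satisfies H1, since $|f|\le1$ and $\|\nabla^2f\|\le1$.

We first identify the stationary points for an infinite nest. A point with $s>\|x\|^2+f(x)$ is not stationary, because $s$ can be decreased. A point with $s=\|x\|^2+f(x)<4$ is stationary exactly when $\nabla f(x)=0$. If $s=\|x\|^2+f(x)=4$, then $\|x\|>1$. By Lemma 4.1(ii), moving radially inward along the lower boundary is then feasible and gives a negative derivative of $\Phi$. So the stationary points are exactly the points of the lower boundary above $K$.

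Next we adapt the repeated step of Lemma 4.2. Given a query $z$, let $\hat x$ be the first component of its projection onto the set defined by the current partial sum. Translate the arc slightly so that it misses $\hat x$, and append cells $C\supset C'$ around it with $\hat x\notin C$.

The projection depends continuously on the coefficients of the two new terms. Choose them so small that the projection of $z$ onto the updated set still has its first component outside $C$. All later terms vanish outside $C$. Thus every final set coincides with the updated set near this projection, and by convexity gives the same reply to $z$.

The proofs of Lemma 4.2 and Theorem 4.4 now apply, in dimension $n-1\ge3$, to the first components of the iterates. They yield a nest for which $K$ is a single point and these components have infinite length. □

## 5. Conclusions

For smooth minimization on a compact convex set with nonempty interior, we have determined when finite length of the iterates can be guaranteed without further structure. Deterministic globally convergent methods can guarantee it exactly when $n\le2$. For $n\ge3$ the smallest variation exponent they can guarantee is $n-1$, whatever their cost. A randomized derivative-free trust-region algorithm guarantees finite length almost surely in every dimension. With a known bound on the Lipschitz constant of the gradient, the optimal worst-case expected length on a ball has order $nD$.

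In particular, for $n\ge3$ no deterministic choice of models, steps or radii can strengthen the convergence theorem of [8] to finite length under its hypotheses on the problem. We have not determined the optimal expected length for individual feasible sets whose diameter is much larger than their inner radius.
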